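# The Memory–Approximation Trade-off in Streaming Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone submodular function can be approximately maximized in one pass while storing about as many items as the solution contains. We show that this fails for adaptive submodular functions, and we determine the trade-off that replaces it. In our setting $n$ items arrive once, in an adversarial order fixed in advance. A policy knows the prior, may keep $b$ unobserved items in a buffer, and may select $k$ items. Only selection reveals an item's state. The utility is adaptive monotone and adaptive submodular. For every fixed integer $s\ge2$ and every $b$ with
$$4k(n/k)^{1/s}\le b\le \frac{k(n/k)^{1/(s-1)}}{4\log^2k},$$
the optimal worst-case approximation factor against the best pool-based policy is $\Theta\big((\log k)^{1-1/s}\big)$. For $b\ge k$ and $k\to\infty$, a constant factor is possible if and only if $b=\Omega(n)$. The policy attaining $(\log k)^{1-1/s}$ also works under a knapsack constraint.

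## 1 Introduction

In active learning, experimental design and viral marketing, each selection produces an observation that guides later selections. Adaptive submodularity [7] is the standard diminishing-returns condition for such problems. When the whole pool of items is available, it guarantees that a greedy policy obtains a $1-1/e$ fraction of the optimum for an adaptive monotone utility under a cardinality constraint.

Tang and Yuan [12] asked what can be achieved when the items instead arrive in an adversarial order. They obtained constant ratios with immediate decisions, but needed a further assumption, *semi-policywise submodularity*. In the non-adaptive case no further assumption is needed: storing $O(k)$ items gives a constant ratio for every monotone submodular function [1,9]. It is therefore natural to hope that a modest buffer gives a constant ratio for every adaptive monotone and adaptive submodular function.

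This paper shows that it does not, and determines how much a buffer helps. We say that a policy has *factor* $\rho$ if, in every arrival order, it obtains a $1/\rho$ fraction of the pool-based optimum. For one pass, a known prior and a cardinality constraint $k\ge2$, Theorem 3 gives the following staircase.

| Buffer size $b$ | Optimal factor |
|---|---|
| $b=\Omega(n)$ | $\Theta(1)$ |
| $4\sqrt{nk}\le b\le n/(4\log^2k)$ | $\Theta((\log k)^{1/2})$ |
| $4n^{1/3}k^{2/3}\le b\le\sqrt{nk}/(4\log^2k)$ | $\Theta((\log k)^{2/3})$ |
| $4k(n/k)^{1/s}\le b\le k(n/k)^{1/(s-1)}/(4\log^2k)$, $s$ fixed | $\Theta((\log k)^{1-1/s})$ |
| $b\le k\,\mathrm{polylog}(n)$, with $n\ge k^2$ | $\Theta(\log k)$ |

So in the worst case the usual semi-streaming memory is no more useful than none, and storing $n/(4\log^2k)$ items is no more useful than storing $4\sqrt{nk}$, up to constants. The reason is that a policy must spend its selection budget to learn which items are worth storing.

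The lower bound holds for randomized policies with unlimited computation that know the order. It uses states of $O(s\log n)$ bits. The matching policy evaluates at most one marginal utility per arrival and also handles nonuniform costs. Its analysis rests on a second-moment form of the policy concatenation argument, which compares all thresholds with a single greedy run (Lemma 5).

Consecutive steps of the staircase are separated by ranges of $b$ of multiplicative width $O(\log^2k)$. We do not determine the factor inside these ranges.

## 2 Related Work

**Stream-based submodular optimization.** For non-adaptive monotone functions under a cardinality constraint, Badanidiyuru et al. [1] obtain ratio $1/2-\varepsilon$ with memory independent of $n$, and Kazemi et al. [9] reduce the memory to $O(k/\varepsilon)$. Beating $1/2$ requires nearly linear memory [4]. Hajiaghayi et al. [8] recently reached $1/2-\varepsilon$ under a knapsack constraint with $O_\varepsilon(k)$ stored items. In the adaptive case, Fujii and Kashima [5] consider both immediate and buffered decisions. Their constant ratios require a random order and policy-adaptive submodularity. The closest work is that of Tang and Yuan [12], who treat adversarial orders without a buffer. Under semi-policywise submodularity they prove ratio $(1-1/e)/4$ for uniform costs and a smaller constant for nonuniform costs. We are not aware of an earlier memory–approximation trade-off for general adaptive submodular functions.

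**Adaptive submodular maximization.** The framework and the concatenation argument are due to Golovin and Krause [7]. Tang and Yuan [13] bound the loss caused by sampling the pool for policywise submodular functions. Esfandiari et al. [3] study the number of rounds of observation. Their lower bound, like ours, hides redundancy among items until selections expose it.

**Techniques we borrow.** Using a sample to discard most of a larger set is the Sample-and-Prune idea of Kumar et al. [10]. Geometrically rising thresholds come from online knapsack [14], and rising values with a hidden stopping point come from one-way trading [2]. Our hard instance uses Shamir's secret sharing [11]. Items indexed by guesses of a hidden key also appear in [8]. The second-moment step in Lemma 5 is the classical energy inequality for increasing processes; see [6].

## 3 Preliminaries

### 3.1 Items

Let $E$ be a set of $n$ items. Each item $e$ has a random state $\Phi(e)$ in a finite set. The realization $\Phi$ follows a known prior, under which states may be dependent. A *partial realization* $\psi$ assigns states to a set $\mathrm{dom}(\psi)\subseteq E$, and $\Phi\sim\psi$ means that $\Phi$ extends $\psi$. We only consider partial realizations of positive probability.

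Items have costs $0<c(e)\le B$, where $B$ is the budget. Let $k$ be the largest size of a set of total cost at most $B$. *Uniform cost* means $c\equiv1$ and $B=k$. The utility of a set $S$ under a realization $\phi$ is $f(S,\phi)\ge0$, normalized so that $f(\emptyset,\phi)=0$. Logarithms are to base 2.

### 3.2 Policies

A *pool-based* policy selects items one at a time in any order, and observes the state of each selected item. A policy is *feasible* if it never spends more than $B$. Let $E(\pi,\Phi)$ be the set that $\pi$ selects, and let $f_{avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$. We fix an optimal feasible pool-based policy $\pi^*$, which we may take to be deterministic. We write $\mathrm{OPT}=f_{avg}(\pi^*)$ and assume $\mathrm{OPT}>0$.

In a stream, the items arrive in an order $\sigma$ that does not depend on $\Phi$ or on the policy's random bits.

**Definition 1 (Policy with Buffer $b$).** Each arriving item joins a buffer. The policy may then irrevocably select buffered items, one at a time, observing their states. Before the next arrival it must discard items until at most $b$ remain. Discarded items are lost. Selection from the buffer may continue after the last arrival.

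For $b=0$ all decisions are immediate, as in [12]. Once $\sigma$ and the random bits are fixed, a policy with a buffer is a deterministic pool-based policy.

### 3.3 Problem Formulation and Additional Notations

For $S=\mathrm{dom}(\psi)$, define
$$\Delta(e\mid\psi)=\mathbb E[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\Phi\sim\psi],$$
$$\Delta(\pi\mid\psi)=\mathbb E[f(S\cup E(\pi,\Phi),\Phi)-f(S,\Phi)\mid\Phi\sim\psi].$$
The *density* of $e$ given $\psi$ is $\Delta(e\mid\psi)/c(e)$. Let $e^*$ maximize $\Delta(e\mid\emptyset)$, and write $f(e^*)$ for this maximum.

**Definition 2 ([7]).** The function $f$ is *adaptive monotone and adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')\ge0$ for all items $e$ and all $\psi\subseteq\psi'$.

We assume this throughout. Our goal is to determine
$$\rho(n,k,b)=\sup\ \frac{\mathrm{OPT}}{\sup_\pi\min_\sigma\mathbb E[f_{avg}(\pi)\mid\sigma]},$$
where the outer supremum is over uniform-cost instances with $n$ items and budget $k$, and $\pi$ ranges over feasible policies with buffer $b$.

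The next parameter connects our setting to that of [12].

**Definition 3 ($\Gamma$-Estimate).** A number $v$ is a *$\Gamma$-estimate*, where $\Gamma\ge1$, if $v\le\mathrm{OPT}$ and $\Delta(\pi\mid\psi)\le\Gamma v$ for every $\psi$ and every feasible pool-based policy $\pi$.

Semi-policywise submodularity says that $\mathrm{OPT}$ is a $1$-estimate. In every instance, $f(e^*)$ is a $k$-estimate, because a feasible policy makes at most $k$ selections and each has marginal utility at most $f(e^*)$.

## 4 Uniform Cost: A Lower Bound

Fix integers $s\ge2$, $L\ge1$, $k\ge2^L$ and $b\ge0$. Put
$$A=L^{1/s},\qquad \Lambda=L^{1-1/s},\qquad q=\lceil\Lambda(1+b/k)\rceil,$$
and assume $n\ge kLq^{s-1}$.

### 4.1 Instance Design

The stream has $L$ blocks of increasing value, and the last useful block is unknown. Each block hides $k$ good items behind an address with $s-1$ coordinates. Learning a coordinate takes about $A$ times as many selections as learning the previous one.

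**Blocks.** For $\ell\in[L]$, let $E_\ell=\{\ell\}\times[q]^{s-1}\times[k]$. The middle component of an item is its *address*. Any remaining items are dummies, with a fixed state and no effect on the utility. The order $\sigma$ presents $E_1,\dots,E_L$ and then the dummies.

Draw $J\in[L]$ with $\Pr[J\ge\ell]=2^{1-\ell}$. Block $\ell$ is *live* if $\ell\le J$. Independently for each block, draw a uniform address $a_\ell=(a_{\ell,1},\dots,a_{\ell,s-1})$. For $0\le j\le s-1$, let $E_\ell^j$ consist of the items of $E_\ell$ whose address agrees with $a_\ell$ in the first $j$ coordinates. Let $E_\ell^s=\emptyset$.

**Utility.** Set $t_0=0$ and $t_j=\lceil kA^j/L\rceil$ for $1\le j\le s$. This sequence is nondecreasing, and
$$1\le t_1\le 2k/\Lambda,\qquad t_s=k,\qquad t_{j+1}\le2At_j\quad(1\le j<s).\tag{1}$$
For $S\subseteq E_\ell$, define
$$r_\ell(S)=\min_{0\le j\le s}\big(t_j+|S\cap E_\ell^j|\big).$$
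The utility is
$$f(S,\Phi)=\sum_{\ell\le J}2^\ell\, r_\ell(S\cap E_\ell)+\sum_{\ell>J}2^\ell\min\{1,|S\cap E_\ell|\}.$$

**States.** Take a prime field of order in $(n,2n]$, regard $[q]$ as a subset of it, and give the items distinct nonzero field elements $z_e$. For each $\ell\in[L]$ and $j\in[s-1]$, let $P_{\ell,j}$ be a polynomial of degree less than $t_j$ with constant term $a_{\ell,j}$. All other coefficients are independent and uniform. The state of $e\in E_\ell$ is
$$\Phi(e)=\big(\mathbf 1[\ell\le J],\,P_{\ell,1}(z_e),\dots,P_{\ell,s-1}(z_e)\big).$$
Any $t_j$ values of $P_{\ell,j}$ determine $a_{\ell,j}$. Fewer than $t_j$ values at nonzero points are uniformly distributed, whatever $a_{\ell,j}$ is [11]. In particular, $\Phi$ determines $J$ and all the addresses, so $f$ is well defined.

### 4.2 Performance Analysis

**Lemma 1.** *The function $f$ is adaptive monotone and adaptive submodular.*

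*Proof:* Each $r_\ell$ is monotone. To see that it is submodular, let $r_\ell(S)$ and $r_\ell(S')$ be attained at indices $i\le j$, respectively. Since $E_\ell^j\subseteq E_\ell^i$,
$$|S\cap S'\cap E_\ell^i|+|(S\cup S')\cap E_\ell^j|\le|S\cap E_\ell^i|+|S'\cap E_\ell^j|.$$
Adding $t_i+t_j$ gives $r_\ell(S\cap S')+r_\ell(S\cup S')\le r_\ell(S)+r_\ell(S')$. Thus $f(\cdot,\phi)$ is monotone and submodular for every $\phi$.

Next we show that $\psi$ determines the realized gain of any $e\in E_\ell\setminus\mathrm{dom}(\psi)$. Let $S=\mathrm{dom}(\psi)\cap E_\ell$. If $S=\emptyset$, the gain is $2^\ell$ whether or not the block is live. Otherwise $\psi$ shows whether the block is live, and the gain is zero if it is not.

Suppose the block is live. An index $j$ with $t_j>|S|$ can be omitted from the minima defining $r_\ell(S)$ and $r_\ell(S\cup\{e\})$, because its term is at least the term of index $0$. For every other $j$, the states in $\psi$ determine $E_\ell^j$. Hence they determine the gain.

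Now let $\psi\subseteq\psi'$, and take any $\phi\sim\psi'$ of positive probability. Both $\Delta(e\mid\psi)$ and $\Delta(e\mid\psi')$ are marginals of the same monotone submodular function $f(\cdot,\phi)$. The lemma follows. $\Box$

**Lemma 2.** *We have $\mathrm{OPT}\ge k(L+1)$, and $\mathrm{OPT}$ is a $2^L$-estimate.*

*Proof:* Select one item from each of $E_L,E_{L-1},\dots$ until a live block is found. This block is $E_J$. Spend the remaining budget on items of $E_J$ with positive gain.

Such an item exists whenever the selected set $S\subseteq E_J$ has $|S|<k$, by submodularity and because $r_J(E_J^{s-1})=k>r_J(S)$. The policy can identify it because gains are determined by the observations. Since $r_J$ is integer-valued, all $k$ selections gain at least $2^J$. Hence $\mathrm{OPT}\ge k\,\mathbb E[2^J]=k(L+1)$.

No selection gains more than $2^L$, so $\Delta(\pi\mid\psi)\le k2^L\le2^L\,\mathrm{OPT}$ for all feasible $\pi$. $\Box$

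**Lemma 3.** *In the order $\sigma$, every feasible policy with buffer $b$ has expected utility at most $12Ak$.*

*Proof:* By fixing its random bits, we may assume that the policy is deterministic. Consider the moment just before the item following $E_\ell$ arrives, or the end of the run if there is no such item. Let $x_\ell$ be the number of items selected from $E_\ell$ by then. Let $C_\ell$ consist of those items and the buffered items of $E_\ell$. Then $|C_\ell|\le k+b$, and $C_\ell$ contains every item ever selected from $E_\ell$.

The joint law of the states and addresses of blocks $1,\dots,\ell$ is the same given $J\ge\ell$ as given $J=L$. The expected utility is therefore at most
$$\sum_\ell2^\ell+\sum_\ell2^\ell\Pr[J\ge\ell]\;\mathbb E[r_\ell(C_\ell)\mid J=L]\le2k+2\sum_\ell\mathbb E[r_\ell(C_\ell)\mid J=L].\tag{2}$$

Fix $\ell$. Condition on $J=L$ and on the observation $\psi$ at the moment above. This fixes $x_\ell$ and $C_\ell$. If $x_\ell\ge t_{s-1}$, then $r_\ell(C_\ell)\le t_s\le2Ax_\ell$ by (1).

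Otherwise, let $j\in[s-1]$ be the least index with $x_\ell<t_j$. By (1), $t_j\le2k/\Lambda+2Ax_\ell$. Since the policy is deterministic, the conditioning event is exactly $\{J=L,\ \Phi\sim\psi\}$. This event constrains each of the independent polynomials separately, and it prescribes fewer than $t_j$ values of $P_{\ell,j}$. So $a_{\ell,j}$ is still uniform, and each item of $C_\ell$ lies in $E_\ell^j$ with probability at most $1/q$. The conditional expectation of $r_\ell(C_\ell)$ is thus at most $t_j+(k+b)/q\le t_j+k/\Lambda$.

In both cases the conditional expectation is at most $3k/\Lambda+2Ax_\ell$. Since $\sum_\ell x_\ell\le k$ and $L/\Lambda=A$, the right side of (2) is at most $2k+10Ak\le12Ak$. $\Box$

Lemmas 1–3 give the main result of this section.

**Theorem 1.** *Let $s\ge2$, $L\ge1$, $k\ge2^L$ and $b\ge0$ be integers, and let*
$$n\ge kL\,\big\lceil L^{1-1/s}(1+b/k)\big\rceil^{s-1}.$$
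*There is an adaptive monotone and adaptive submodular instance with $n$ unit-cost items and budget $k$, together with an order, on which every feasible policy with buffer $b$ obtains at most $12\,\mathrm{OPT}/L^{1-1/s}$. The states have $O(s\log n)$ bits, and $\mathrm{OPT}$ is a $2^L$-estimate.*

## 5 Nonuniform Cost: A Matching Policy

We now match Theorem 1, even with nonuniform costs. Fix an integer $s\ge2$, and suppose that we know a $\Gamma$-estimate $v$. In this section,
$$\varepsilon=\frac1{10s},\quad L=\log(2\Gamma),\quad A=L^{1/s},\quad\Lambda=L^{1-1/s},\quad R=(n/k)^{1/s},\quad b=\lceil4kR\rceil.$$

### 5.1 Algorithm Design

The policy uses nested random samples $T_1\subseteq\dots\subseteq T_s$, where $T_1$ is likely to fit in the buffer. If we select the items of $T_j$ whose density exceeds a threshold, then few items of $T_{j+1}$ exceed that threshold on arrival, and those few can be stored. If this filtering is cheap, it gives access to the value of $T_{j+1}$. If it is expensive, then $T_j$ is itself valuable, and we can pass to that smaller sample.

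**Budgets and samples.** For $j\in[s]$, let
$$m_j=\frac{\varepsilon^3B}{4A^{s-j}}.$$
Let $T_s=\{e:c(e)\le\varepsilon m_1\}$. For $j<s$, obtain $T_j$ by keeping each item of $T_{j+1}$ independently with probability $1/R$. An item's coins can be tossed when it arrives.

**Levels and windows.** Let $\tau_\ell=(1+\varepsilon)^\ell\varepsilon v/B$. Let $N$ be the least integer with $\tau_{N-1}\ge\Gamma v/(\varepsilon m_1)$, that is, with $(1+\varepsilon)^{N-1}\ge4\Gamma\Lambda/\varepsilon^5$. Then $L\le N=O(s^2L)$.

For $j\in[s-1]$, cut the *levels* $0,\dots,N-1$ into *windows* of $\lfloor A^{s-j}\rfloor$ consecutive levels. The last window may be shorter. Call this family $\mathcal W_j$. Since $1\le A^{s-j}\le N$,
$$|\mathcal W_j|\le3N/A^{s-j}.\tag{3}$$

**Algorithm 1: Filtering Policy $\pi^{j,W}$**, for $j\in[s-1]$ and $W\in\mathcal W_j$. Here $\psi$ is always the current observation.

1. Set $\ell=\min W$ and $y=0$.
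2. When $e$ arrives, discard it unless $\ell\in W$, $e\in T_{j+1}$ and $\Delta(e\mid\psi)\ge\tau_\ell\,c(e)$. If it passes this test:
   - If $e\notin T_j$, store it.
   - If $e\in T_j$, select it and add $c(e)$ to $y$. If now $y\ge m_j/\varepsilon^3$, declare level $\ell$ *completed*, increase $\ell$ by one, and reset $y=0$.
3. After the stream, repeatedly select a stored item of largest density. Stop when this step has spent at least $m_{j+1}$ or the buffer is empty.

Step 2 spends at most $2m_j/\varepsilon^3=B/(2A^{s-j})$ per level, and hence at most $B/2$. Step 3 spends at most $(1+\varepsilon)m_{j+1}\le B/2$. So $\pi^{j,W}$ is feasible.

For $T\subseteq E$ and $m>0$, the *greedy policy* $\pi^g(T,m)$ repeatedly selects an unselected item of $T$ of largest density, until it has spent at least $m$ or exhausted $T$. Let $\pi^0$ store $T_1$ and then run $\pi^g(T_1,m_1)$. It is also feasible.

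**Algorithm 2: Buffered Adaptive Policy $\pi^{buf}$.**

1. With probability $1/2$, select only $e^*$.
2. Otherwise draw $j$ uniformly from $\{0,\dots,s-1\}$. If $j=0$, run $\pi^0$. If $j\ge1$, run $\pi^{j,W}$ for a uniform $W\in\mathcal W_j$.
3. Halt if the chosen policy tries to store more than $b$ items.

### 5.2 Performance Analysis

For a deterministic policy $\pi$, let $\Psi_\pi$ be its final observation. Its *score* $X_\pi$ is the sum of $\Delta(e\mid\psi)$ over its selections, where $\psi$ is its observation just before it selects $e$.

We use one fact repeatedly. The event that some deterministic policies have made specified initial observations is $\{\Phi\sim\psi\}$, where $\psi$ is the union of those observations. Given that event, the expected gain from adding $e$ is $\Delta(e\mid\psi)$. In particular, $\mathbb E[X_\pi]=f_{avg}(\pi)$.

Let $u(T,m)=f_{avg}(\pi^g(T,m))/m$. Densities never increase, so $\pi=\pi^g(T,m)$ satisfies
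$$\Delta(e\mid\Psi_\pi)\le c(e)\,X_\pi/m\qquad\text{for all }e\in T.\tag{4}$$

Now run two deterministic policies $\pi$ and $\pi'$ separately on the same $\Phi$. Let $\pi'$ select $e_1,e_2,\dots$, with observations $\emptyset=\psi_0,\psi_1,\dots$, and let $\mathcal F_t$ be generated by its first $t$ observations. Define
$$D_t=\Delta(e_t\mid\psi_{t-1})-\Delta(e_t\mid\psi_{t-1}\cup\Psi_\pi)\ge0,$$
with $D_t=0$ after $\pi'$ stops. Writing $D(\pi',\pi)=\sum_tD_t$, we have
$$X_{\pi'}=D(\pi',\pi)+\sum_t\Delta(e_t\mid\psi_{t-1}\cup\Psi_\pi).\tag{5}$$

**Lemma 4.** *For every $t\ge1$,*
$$\mathbb E\Big[\sum_{i\ge t}D_i\;\Big|\;\mathcal F_{t-1}\Big]\le\mathbb E[X_\pi\mid\mathcal F_{t-1}].$$
*In particular, $\mathbb E[D(\pi',\pi)]\le f_{avg}(\pi)$.*

*Proof:* Condition throughout on $\psi_{t-1}=\psi$. Let $S=\mathrm{dom}(\psi)$, and let $U$ and $U'$ be the final sets of $\pi$ and $\pi'$. Omitting $\Phi$ from the notation and telescoping, the left side equals
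$$\mathbb E[f(U')-f(S)]-\mathbb E[f(U\cup U')-f(U\cup S)].$$
We can rewrite this as
$$\mathbb E[f(U\cup S)-f(S)]-\mathbb E[f(U\cup U')-f(U')].$$
Expand both terms along the selections of $\pi$. The second term is nonnegative by adaptive monotonicity. The first is the expected sum of the marginal utilities of $\pi$, each with $\psi$ added to the observation. By adaptive submodularity, this sum is at most $X_\pi$. $\Box$

We need to bound how often filtering is expensive. Markov's inequality does so for one threshold, but summing that bound over the thresholds loses a factor of order $L$ and cancels the benefit of the buffer. The next lemma bounds all thresholds together, even though each may use a different policy.

**Lemma 5.** *For every $T\subseteq E$ and $m>0$, there is a nonincreasing function $h\ge0$ with*
$$\int_0^\infty h(\tau)\,d\tau\le(1+4\varepsilon)\,u(T,m)$$
*and the following property. For every $\tau>0$ and every deterministic policy $\pi'$, the probability that $\pi'$ spends at least $m/\varepsilon^3$ on items of $T$ that have density at least $\tau$ when selected is at most $h(\tau)$.*

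*Proof:* Let $X$ be the score of $\pi^g(T,m)$, and define
$$h(\tau)=\frac{\Pr[X>(1-\varepsilon)m\tau]}{1-\varepsilon}+4\varepsilon^2\,\mathbb E\Big[\min\Big\{1,\frac X{m\tau}\Big\}^2\Big].$$
This function is nonincreasing. Since $\int_0^\infty\min\{1,a/\tau\}^2d\tau=2a$, its integral is $\big((1-\varepsilon)^{-2}+8\varepsilon^2\big)u(T,m)$. This is at most $(1+4\varepsilon)u(T,m)$ because $\varepsilon\le1/10$.

Fix $\tau$ and $\pi'$. Let $\pi$ run $\pi^g(T,m)$, but stop just before any selection that would raise its score above $m\tau$. This is a valid policy, since each increment of the score is known before the selection. Its score $Y$ satisfies $Y\le\min\{X,m\tau\}$.

For the pair $\pi,\pi'$, put $Z_t=\mathbb E[D_t\mid\mathcal F_{t-1}]$ and $Z=\sum_tZ_t$. Each $Z_t$ is nonnegative and $\mathcal F_{t-1}$-measurable, so Lemma 4 gives
$$\mathbb E[Z^2]\le2\sum_t\mathbb E\Big[Z_t\sum_{i\ge t}Z_i\Big]=2\sum_t\mathbb E\Big[Z_t\sum_{i\ge t}D_i\Big]\le2\sum_t\mathbb E[Z_tY]=2\,\mathbb E[ZY].$$
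By the Cauchy–Schwarz inequality, $\mathbb E[Z^2]\le4\,\mathbb E[Y^2]$. Hence
$$\Pr[Z\ge m\tau/\varepsilon]\le4\varepsilon^2\,\mathbb E\big[\min\{1,X/(m\tau)\}^2\big].\tag{6}$$

Let $H$ be the event $X>(1-\varepsilon)m\tau$. Outside $H$, the policy $\pi$ finishes the greedy run, so by (4) every item of $T$ has density at most $(1-\varepsilon)\tau$ given $\Psi_\pi$.

Call step $t$ of $\pi'$ *heavy* if $e_t\in T$ and $\Delta(e_t\mid\psi_{t-1})\ge\tau c(e_t)$. This is determined by $\mathcal F_{t-1}$. At a heavy step, $D_t\ge\varepsilon\tau c(e_t)$ outside $H$. Therefore
$$Z_t\ge\varepsilon\tau c(e_t)\big(1-\Pr[H\mid\mathcal F_{t-1}]\big).$$

By Doob's maximal inequality, the martingale $\Pr[H\mid\mathcal F_t]$ ever reaches $1-\varepsilon$ with probability at most $\Pr[H]/(1-\varepsilon)$. If it does not, and the heavy steps cost at least $m/\varepsilon^3$, then $Z\ge\varepsilon^2\tau\cdot m/\varepsilon^3=m\tau/\varepsilon$. Together with (6), this bounds the required probability by $h(\tau)$. $\Box$

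Fix an order $\sigma$, and ignore the buffer limit for now. Let $V_0$ be the expected utility of $\pi^0$. For $j\ge1$, let $V_j$ be the expected utility of $\pi^{j,W}$ for a uniform $W\in\mathcal W_j$. Let $u_j=\mathbb E[u(T_j,m_j)]$. All these expectations include the samples, so $V_0=m_1u_1$.

**Lemma 6.** *For every $j\in[s-1]$,*
$$u_{j+1}\le(1+9\varepsilon)u_j+(1+\varepsilon)\tau_0+\frac{36N}{\varepsilon^3AB}\,V_j.$$

*Proof:* Fix the samples. Put $m'=m_{j+1}$ and $\pi'=\pi^g(T_{j+1},m')$. This policy spends at most $(1+\varepsilon)m'\le B$. Run $\pi'$ and all the policies $\pi^{j,W}$ separately on the same $\Phi$. Let $X_W$ and $\Psi_W$ be the score and final observation of $\pi^{j,W}$, and let $D_W=D(\pi',\pi^{j,W})$.

Let $F_\ell$ be the event that level $\ell$ is completed by the policy whose window contains it. Apply Lemma 5 to $(T_j,m_j)$, and write $I=\int_0^\infty h$. Then $\Pr[F_\ell]\le h(\tau_\ell)$. Define
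$$\theta=\tau_0+\sum_{\ell=0}^{N-1}(\tau_{\ell+1}-\tau_\ell)\mathbf 1[F_\ell].$$
Since $\tau_{\ell+1}-\tau_\ell=(1+\varepsilon)(\tau_\ell-\tau_{\ell-1})$ and $h$ is nonincreasing,
$$\mathbb E[\theta]\le\tau_0+(1+\varepsilon)I.\tag{7}$$
We bound $X_{\pi'}$ in two cases.

*Case 1: some level is not completed.* Let $\ell$ be the least such level, and let $W$ be its window. Then $\tau_\ell\le\theta$, and $\pi^{j,W}$ ends the stream at level $\ell$. Every item of $T_{j+1}$ that it discarded had density below $\tau_\ell$. By the argument for (4), every item that it stored has final density at most $X_W/m'$. Selected items have final density zero. Thus all items of $T_{j+1}$ have density at most $\theta+X_W/m'$ given $\Psi_W$, and (5) gives
$$X_{\pi'}\le D_W+(1+\varepsilon)(X_W+m'\theta).$$

*Case 2: all levels are completed.* Let $W^+$ be the last window, and let $\xi=\sum_t\Delta(e_t\mid\psi_{t-1}\cup\Psi_{W^+})$, summed along the run of $\pi'$. By (5), in this case
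$$X_{\pi'}=D_{W^+}+\mathbf 1[F_{N-1}]\,\xi.$$

All the terms above are nonnegative. So for every realization,
$$X_{\pi'}\le\sum_{W\in\mathcal W_j}(D_W+2X_W)+(1+\varepsilon)m'\theta+\mathbf 1[F_{N-1}]\,\xi.\tag{8}$$

The event $F_{N-1}$ is determined by $\Psi_{W^+}$, and $\mathbb E[\xi\mid\Psi_{W^+}]=\Delta(\pi'\mid\Psi_{W^+})\le\Gamma v$. Also $h(\tau_{N-1})\le I/\tau_{N-1}$. By the choice of $N$,
$$\mathbb E\big[\mathbf 1[F_{N-1}]\,\xi\big]\le\Gamma vI/\tau_{N-1}\le\varepsilon m_1I\le\varepsilon m'I.\tag{9}$$

Take expectations in (8), use Lemma 4, (7) and (9), and divide by $m'$. We obtain
$$u(T_{j+1},m')\le\frac3{m'}\sum_{W\in\mathcal W_j}\mathbb E[X_W]+(1+\varepsilon)\tau_0+\big((1+\varepsilon)^2+\varepsilon\big)I.$$
For $\varepsilon\le1/10$ we have $((1+\varepsilon)^2+\varepsilon)(1+4\varepsilon)\le1+9\varepsilon$. By (3), $3|\mathcal W_j|/m'\le36N/(\varepsilon^3AB)$. Averaging over the samples finishes the proof. $\Box$

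The buffer limit is handled by the following proposition, which is proved in the appendix.

**Proposition 1.** *Enforcing the buffer limit $b$ lowers each of $V_0,\dots,V_{s-1}$ by at most $f(e^*)$.*

**Theorem 2.** *Let $f$ be adaptive monotone and adaptive submodular, and consider a knapsack constraint whose feasible sets have maximum size $k$. Suppose that a $\Gamma$-estimate is known. For every integer $s\ge2$, the policy $\pi^{buf}$ is feasible, uses a buffer of $\lceil4k(n/k)^{1/s}\rceil$ items, and has factor $O\big(s^6(\log 2\Gamma)^{1-1/s}\big)$. The hidden constant is absolute.*

*Proof:* Apply (5) with $\pi=\pi^g(T_s,m_s)$ and $\pi'=\pi^*$. The items that $\pi^*$ selects from $T_s$ cost at most $B$ in total, and they satisfy (4). It selects at most $B/(\varepsilon m_1)=4\Lambda/\varepsilon^4$ other items. Hence Lemma 4 gives
$$\mathrm{OPT}\le(m_s+B)u_s+4\Lambda\varepsilon^{-4}f(e^*).$$

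Now iterate Lemma 6. Using $(m_s+B)(1+9\varepsilon)^{s-1}\le3B$ and $u_1=4\Lambda V_0/(\varepsilon^3B)$, we get
$$\mathrm{OPT}\le\frac{12\Lambda}{\varepsilon^3}V_0+\frac{108N}{\varepsilon^3A}\sum_{j=1}^{s-1}V_j+3s(1+\varepsilon)\varepsilon v+\frac{4\Lambda}{\varepsilon^4}f(e^*).$$
The third term is at most $0.33v\le\mathrm{OPT}/3$, and $N/A=O(s^2\Lambda)$. Therefore
$$\mathrm{OPT}\le O(s^5\Lambda)\Big(f(e^*)+\sum_{j=0}^{s-1}V_j\Big).$$

The expected utility of $\pi^{buf}$ is at least $f(e^*)/2$. By Proposition 1, it is also at least
$$\frac{f(e^*)}2+\frac1{2s}\sum_{j=0}^{s-1}\big(V_j-f(e^*)\big)=\frac1{2s}\sum_{j=0}^{s-1}V_j.$$
Thus $f(e^*)+\sum_jV_j$ is at most $2s+2$ times this expected utility, and the theorem follows. $\Box$

### 5.3 Offline Estimation and the Resulting Trade-off

We may always take $v=f(e^*)$ and $\Gamma=k$. The offline work is then only the evaluation of the $n$ singletons. A sharper estimate improves the guarantee, and for a semi-policywise submodular function any constant-factor underestimate of $\mathrm{OPT}$ gives $\Gamma=O(1)$.

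Simpler policies cover the two ends of the trade-off. Their analysis is in the appendix.

**Proposition 2.** *(i) Given a $\Gamma$-estimate, factor $O(\log2\Gamma)$ is achievable with no buffer. (ii) For uniform costs and $b\ge1$, factor $2\lceil n/b\rceil+1$ is achievable with buffer $b$.*

**Theorem 3.** *Let $n\ge k\ge2$.*

*(a) If $s\ge2$ is an integer and $4k(n/k)^{1/s}\le b\le k(n/k)^{1/(s-1)}/(4\log^2k)$, then*
$$\tfrac1{24}(\log k)^{1-1/s}\le\rho(n,k,b)\le O(s^6)\,(\log k)^{1-1/s}.$$

*(b) If $b\ge k$, then*
$$\Omega\Big(\min\big\{(n/b)^{1/3},\sqrt{\log k}\big\}\Big)\le\rho(n,k,b)\le2\lceil n/b\rceil+1.$$
*So for $b\ge k$ and $k\to\infty$, the factor is bounded if and only if $b=\Omega(n)$.*

*(c) If $n\ge k\big(2(1+b/k)\log^2k\big)^{2+\log\log k}$, then $\rho(n,k,b)=\Theta(\log k)$. This condition holds for all large $n$ if $b$ depends only on $k$, or if $n\ge k^2$ and $b\le k\,\mathrm{polylog}(n)$.*

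*Proof:* The upper bounds follow from Theorem 2 and Proposition 2 with $\Gamma=k$. For the lower bounds we use Theorem 1. Its condition on $n$ holds whenever
$$n\ge k\big(2L^2(1+b/k)\big)^{s-1}.\tag{10}$$

For (a), take $L=\lfloor\log k\rfloor\ge\frac12\log k$. Since $b\ge k$, we have $2L^2(1+b/k)\le4(b/k)\log^2k\le(n/k)^{1/(s-1)}$, which gives (10).

For (c), take the same $L$ and $s=\lceil\log\log k\rceil+2$. Then (10) holds, and $L^{1-1/s}\ge L/2$.

For (b), take $s=2$. The condition of Theorem 1 then follows from $n\ge4bL^{3/2}$, so we may take $L=\lfloor\min\{\log k,(n/(4b))^{2/3}\}\rfloor$. If this is zero, the claim follows from $\rho\ge1$. $\Box$

Taking $L=\lfloor\log\Gamma\rfloor$ in the proof of (a) also shows that, in that range of $b$ and for fixed $s$, the dependence of Theorem 2 on $\Gamma$ is optimal for all $2\le\Gamma\le k$.

## References

1. Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., Krause, A.: Streaming submodular maximization: Massive data summarization on the fly. In: KDD (2014)
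2. El-Yaniv, R., Fiat, A., Karp, R.M., Turpin, G.: Optimal search and one-way trading online algorithms. Algorithmica 30 (2001)
3. Esfandiari, H., Karbasi, A., Mirrokni, V.: Adaptivity in adaptive submodularity. In: COLT (2021). arXiv:1911.03620
4. Feldman, M., Norouzi-Fard, A., Svensson, O., Zenklusen, R.: The one-way communication complexity of submodular maximization with applications to streaming and robustness. Journal of the ACM (2023)
5. Fujii, K., Kashima, H.: Budgeted stream-based active learning via adaptive submodular maximization. In: NIPS (2016)
6. Garsia, A.M.: Martingale Inequalities: Seminar Notes on Recent Progress. Benjamin (1973)
7. Golovin, D., Krause, A.: Adaptive submodularity: Theory and applications in active learning and stochastic optimization. Journal of Artificial Intelligence Research 42, 427–486 (2011)
8. Hajiaghayi, M., Mittal, D., Monemizadeh, M.: Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684 (2026)
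9. Kazemi, E., Mitrovic, M., Zadimoghaddam, M., Lattanzi, S., Karbasi, A.: Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. In: ICML (2019)
10. Kumar, R., Moseley, B., Vassilvitskii, S., Vattani, A.: Fast greedy algorithms in MapReduce and streaming. In: SPAA (2013)
11. Shamir, A.: How to share a secret. Communications of the ACM 22(11), 612–613 (1979)
12. Tang, S., Yuan, J.: Streaming adaptive submodular maximization. arXiv:2208.08021 (2022)
13. Tang, S., Yuan, J.: Optimal sampling gaps for adaptive submodular maximization. In: AAAI (2022). arXiv:2104.01750
14. Zhou, Y., Chakrabarty, D., Lukose, R.: Budget constrained bidding in keyword auctions and online knapsack problems. In: WINE (2008)

## 6 Appendix

### 6.1 Proof of Proposition 1

The score of a feasible policy always lies in $[0,kf(e^*)]$, and the limit changes the score only when the buffer overflows. Since $k\exp(-k)\le1$, it suffices to show that an overflow has probability at most $\exp(-k)$.

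For $\pi^0$, the size $|T_1|$ is binomial with mean at most $n/R^{s-1}=kR$. By the Chernoff bound,
$$\Pr[|T_1|>4kR]\le\exp\big(-(4\ln4-3)kR\big)\le\exp(-k).$$

For $\pi^{j,W}$, fix $\Phi$, $W$ and $T_{j+1}$. Reveal whether an item belongs to $T_j$ only after it passes the test in Step 2. Each passing item is then selected with probability $1/R$, independently of the past. The policy selects at most $k$ items, so an overflow requires at most $k$ successes in the first $b$ such trials. The expected number of successes in $b$ trials is $b/R\ge4k$. By the Chernoff bound, the probability of an overflow is at most $\exp(-\frac12(\frac34)^2\cdot4k)\le\exp(-k)$. $\Box$

### 6.2 Proof of Proposition 2

(i) We run the threshold policy of [12] with a random threshold. In this proof, let $N=\lceil\log\Gamma\rceil+2$ and $\tau_\ell=2^{\ell-1}v/B$. For $0\le\ell<N$, let $\pi_\ell$ select every arriving item of density at least $\tau_\ell$ until it has spent at least $B$. Let $F_\ell$ be the event that it spends this much. Then $B\tau_\ell\Pr[F_\ell]\le f_{avg}(\pi_\ell)$.

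Run all the $\pi_\ell$ and $\pi^*$ on the same $\Phi$. If some $F_\ell$ fails, take the least such $\ell$. Given $\Psi_{\pi_\ell}$, every item has density at most $\tau_\ell\le\tau_0+\sum_i\tau_i\mathbf 1[F_i]$, and we apply (5) with $\pi=\pi_\ell$ and $\pi'=\pi^*$. If every $F_\ell$ holds, we apply (5) with $\pi=\pi_{N-1}$ and use the $\Gamma$-estimate, as in Case 2 of Lemma 6. Taking expectations gives
$$\mathrm{OPT}\le\sum_\ell f_{avg}(\pi_\ell)+B\tau_0+\sum_\ell B\tau_\ell\Pr[F_\ell]+\Gamma v\Pr[F_{N-1}]\le\frac v2+3\sum_\ell f_{avg}(\pi_\ell),$$
where the last step uses $\Gamma v\le B\tau_{N-1}$. Hence $\mathrm{OPT}\le6\sum_\ell f_{avg}(\pi_\ell)$.

Stopping $\pi_\ell$ just before it exceeds the budget makes it feasible and loses at most $f(e^*)$. Select only $e^*$ with probability $1/2$, and otherwise run this feasible version for a uniform $\ell$. The resulting factor is at most $12N$.

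(ii) Let $z=\lceil n/b\rceil$. If $z>k$, selecting $e^*$ has factor at most $k<z$. Otherwise, cut the stream into $z$ consecutive pieces of at most $b$ items. Store each piece, make up to $m=\lfloor k/z\rfloor\ge k/(2z)$ greedy selections from it given all earlier observations, and discard the rest.

Call this policy $\pi$. As in (4), every item has final marginal utility at most $X_\pi/m$. Equation (5) and Lemma 4 then give $\mathrm{OPT}\le(1+k/m)f_{avg}(\pi)\le(2z+1)f_{avg}(\pi)$. $\Box$
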